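# THE LIMIT OF THE SELF-ADAPTIVE EXTRAGRADIENT STEP SIZE FOR SYMMETRIC AND SKEW-SYMMETRIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient-type methods often take as step size a fraction $\sigma\in(0,1)$ of the last observed inverse Lipschitz ratio, with a cap on its increase. We determine the limit of these step sizes for solvable unconstrained affine problems in $\mathbb R^m$ whose matrix is symmetric positive semidefinite or skew-symmetric. Let $\mu$ and $L$ be the extreme singular values present in the nonzero initial residual. Without the cap, the step sizes converge to the point of $[\sigma/L,\sigma/\mu]$ nearest to the optimal constant step size, which is $1/(\mu+L)$ or $1/\sqrt{\mu^2+L^2}$, respectively. With a summable cap, the limit is the same unless the cap is active at every late iteration. We also prove a local version for nonlinear operators and an approximate version for matrices close to a positive multiple of a rank-one orthogonal projection. An example shows that the uncapped step sizes need not converge for other monotone matrices.

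*2020 Mathematics Subject Classification.* 65K15, 47J25, 39A30.

*Key words and phrases.* Variational inequality, extragradient method, self-adaptive step size, optimal step size, delay difference equation.

## 1. Introduction

Let $C\subset\mathbb R^m$ be nonempty, closed and convex, and let $A:\mathbb R^m\to\mathbb R^m$. The associated variational inequality is

$$\text{(VI)}\qquad\text{find }x^*\in C\text{ with }\langle Ax^*,x-x^*\rangle\ge0\quad\text{for all }x\in C .$$

Tan, Gibali and Qin [15] give three algorithms for (VI) under an additional fixed point constraint. Their first two compute $y_n=P_C(x_n-\lambda_nAx_n)$ and correct it by a subgradient extragradient step [4] or a Tseng step [16]. A hybrid steepest descent step and a Mann step follow. When the constraint $C$ is inactive and these last two steps are omitted, both algorithms become Korpelevich's method [8]:

$$\text{(EG)}\qquad y_n=x_n-\lambda_nAx_n,\qquad x_{n+1}=x_n-\lambda_nAy_n .$$

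The step sizes follow the rule of Liu and Yang [10],

$$\lambda_{n+1}=\min\left\{\frac{\sigma\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\ \lambda_n+\xi_n\right\},\qquad\sigma\in(0,1),\ \xi_n\ge0 .\tag{1.1}$$

We call the second entry the *cap*, and we call (1.1) with $\xi_n\equiv\infty$ the *free rule*. If $A$ is $L_A$-Lipschitz and $\sum\xi_n<\infty$, then $\lambda_n$ converges to some point of

$$\Big[\min\{\sigma/L_A,\lambda_1\},\ \lambda_1+\sum_n\xi_n\Big];\tag{1.2}$$

see [10, Lemma 3.1] and [15, Lemma 3.1]. The limit decides the speed of the method, and the interval (1.2) can span many orders of magnitude. So we ask: **which step size does the rule select?**

We answer this for unconstrained convex quadratic minimization and unconstrained bilinear zero-sum games. In both classes, the free rule converges to the *optimal constant step size* whenever that number lies in the range of values the rule can produce. For fixed $\sigma$, this is the case as soon as $L/\mu$ is large enough. The safety factor $\sigma$ then has no effect on the limit or on the asymptotic rate.

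### 1.1. Relation with previous work

Adaptive rules that allow the step size to grow are studied in [10, 11] and, more recently, in [12, 13, 14]. These works prove convergence of the iterates for broad classes of operators. To our knowledge, the limit of (1.1) has not been identified.

The closest result is due to Dai and Yang [6]. They proved that the gradient method for a positive definite quadratic with Hessian $M$, run with step size $\|g_n\|/\|Mg_n\|$ at the *current* gradient $g_n$, has step sizes tending to the optimal value $2/(\mu+L)$. The idea of following normalized spectral weights, and showing that only the extreme ones persist, goes back to Akaike [1].

The free rule uses the ratio of the *previous* iteration. Up to the factor $\sigma$, it is the geometric mean of the two Barzilai–Borwein step sizes [3, 5]. In the gradient method, such a delay is associated with chaotic step sizes [7]. We show that (EG) behaves differently. Our result allows the delay, every $\sigma\in(0,1)$, and skew-symmetric operators, for which the gradient method diverges.

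The proof leads to a family of delay equations with the limiting member
$$t_{n+2}=\frac{t_{n+1}}{1-t_n+t_n^2},$$
whose positive equilibrium is on the boundary of linear stability. For the delayed Ricker equation, global stability up to that boundary was proved with computer assistance [2]. Here a symmetry of the extragradient polynomial permits a short proof. It uses the familiar tools of limiting solutions and extreme terms of semicycles (see [9]).

Section 2 contains the scalar lemmas. Section 3 determines the limit and then treats caps and nonlinear operators. Section 4 discusses the random matrices of [15, Example 4.1] and gives a counterexample.

## 2. Preliminaries

Put
$$q(t)=1-t+t^2,\qquad c(r)=\log(2\cosh r-1),\qquad h(r)=\log q(e^r)=r+c(r).$$
Then $q\ge3/4$ everywhere and $q\le1$ on $[0,1]$. The function $c$ is even, which is the symmetry mentioned above. It is strictly increasing in $|r|$, and $0\le c(r)\le r^2$.

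**Lemma 2.1.** *Let $0\le x<y$ and $t=x+y$. Then*

1. *$q(y)-q(x)=(y-x)(t-1)$;*
2. *$q(y)/q(x)\ge\max\{3/4,\min\{1,t\}\}$;*
3. *$q(y)/q(x)\le q(t)$ if $1\le t\le2$.*

*Proof.* Part (1) follows by expansion, and it gives (2) for $t\ge1$. If $t<1$, then $q(x)\le1$, so the ratio is at least $3/4$. Also $y-x\le1-2x\le q(x)$, so by (1) the ratio is at least $t$. If $1\le t\le2$, then $tq(x)\ge t-tx\ge y-x$, so by (1) the ratio is at most $1+t(t-1)=q(t)$. □

**Lemma 2.2.** *Let $0<t_1<t_2<t_3$ and $t_2=\theta t_1+(1-\theta)t_3$. Then $q(t_2)<q(t_1)^\theta q(t_3)^{1-\theta}$ in each of the following cases:*

- (a) $t_3\le1.35$;
- (b) $t_1+t_2\le1.35$ *and* $t_3\le5$;
- (c) $t_2\le1$ *and* $t_3\le5/2$.

*Proof.* We have $(\log q)''=(1+2t-2t^2)/q^2$. So $\log q$ is strictly convex on $[0,t_*]$ and concave on $[t_*,\infty)$, where $t_*=(1+\sqrt3)/2>1.35$.

Let $\ell$ be the affine function agreeing with $\log q$ at $t_1$ and $t_2$. We need $\log q(t_3)>\ell(t_3)$. In all cases $t_2<t_*$, so $\log q>\ell$ on $(t_2,t_*]$. This proves (a). By concavity, it remains to check the point $5$ in (b) and the point $5/2$ in (c).

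In (b), $\ell(t_1)\le0$, and the slope of $\ell$ is at most $(t_1+t_2-1)/q(t_1)<1/2$. Hence $\ell(5)<5/2<\log21=\log q(5)$.

In (c), $\ell(1)\le0$, and the slope is at most $(\log q)'(1)=1$. Hence $\ell(5/2)\le3/2<\log(19/4)=\log q(5/2)$. □

The next lemma handles the delay.

**Lemma 2.3.** *Let $F:\mathbb R\to\mathbb R$ be continuous and satisfy:*

- (F1) *$rF(r)>0$ for $r\ne0$, and $F(r)\ge\max\{r,-\log(4/3)\}$ for $r\le0$;*
- (F2) *$F(r)\le r+c(r)$ for $0\le r\le1/2$;*
- (F3) *$0\le F(r')-F(r)\le(r'-r)-c(r'-r)$ for $-1/2\le r\le r'\le0$.*

*Then the only bounded solution $\{r_n\}_{n\in\mathbb Z}$ of*
$$r_{n+2}=r_{n+1}-F(r_n)\tag{2.1}$$
*is the zero sequence.*

*Proof.* Let $\bar r$ and $\underline r$ be the supremum and infimum of a bounded solution. If $\bar r\le0$, the solution is nondecreasing. Its limit at $-\infty$ is a zero of $F$, so the solution vanishes.

Suppose that $\bar r>0$. Pointwise limits of shifts of the solution are again solutions with values in $[\underline r,\bar r]$. Thus each of $\underline r$ and $\bar r$ is attained by such a solution. Every solution satisfies
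$$r_{n+3}=r_{n+1}-F(r_{n+1})-F(r_n).\tag{2.2}$$

Take a solution with $r_6=\bar r$. Since $r_6\ge r_5$, we have $r_4\le0$. By (2.2) and (F1),
$$\bar r=r_4-F(r_4)-F(r_3)\le-F(r_3)\le\log(4/3)<0.3 .\tag{2.3}$$
In particular, $F\le\bar r+c(\bar r)$ on $(-\infty,\bar r]$.

If another such solution has $\tilde r_3=\underline r$, then $\tilde r_3\le\tilde r_2$ gives $\tilde r_1\ge0$. So (2.2) and (F2) yield
$$\underline r\ge-\bar r-2c(\bar r)>-1/2 .\tag{2.4}$$
Therefore (F2) and (F3) cover all values that occur.

Return to the solution with $r_6=\bar r$, and put $B=-r_3>0$. From (2.3) and (F3) with $r'=0$,
$$\bar r\le B-c(B)-c(r_4).\tag{2.5}$$
Hence $B>\bar r$, and then $B>\bar r+c(\bar r)$. Consequently,
$$F(r_n)<B\quad\text{for all }n.\tag{2.6}$$

**Case 1: $r_1\ge0$.** By (2.2), $B=F(r_0)+F(r_1)-r_1$. With (2.6) and (F2), this gives
$$F(r_1)>r_1,\qquad B\le\bar r+c(\bar r)+c(r_1).$$
Also $r_2=-B+F(r_1)<0$. Thus
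$$r_4=r_2-F(r_2)-F(r_1)\le-F(r_1)<-r_1,$$
so $c(r_4)\ge c(r_1)$. Now (2.5) gives $\bar r\le\bar r+c(\bar r)-c(B)<\bar r$, a contradiction.

**Case 2: $r_1<0$.** If $r_1\le r_3$, then $F(r_1)\le F(r_3)\le-\bar r$. By (2.4),
$$r_3=r_2-F(r_1)\ge-2c(\bar r)>-\bar r,$$
contrary to $B>\bar r$. Hence $\Delta=r_1-r_3>0$.

By (2.2), $F(r_0)=\Delta-F(r_1)>0$, so $r_0>0$. By (2.6), $\Delta=r_0-F(r_{-1})+B>r_0$. Using (2.3), (F3) and (F2) in turn,
$$\bar r\le-F(r_3)\le-F(r_1)+\Delta-c(\Delta)=F(r_0)-c(\Delta)\le r_0+c(r_0)-c(\Delta)<r_0 .$$
This contradicts $r_0\le\bar r$. □

**Lemma 2.4.** *Let $p\ge1$, $0\le a<\varsigma<b$ and $a+b=1$. Put $Z_*=(\varsigma^p-a^p)/(b^p-\varsigma^p)$ and*
$$H(u)=\log\frac{q(be^u)}{q(ae^u)},\qquad\psi(r)=\log\varsigma+\frac1p\log\frac{1+Z}{a^p+b^pZ},\quad\text{where }Z=Z_*e^{-pr}.$$
*Then $F=H\circ\psi$ satisfies (F1)–(F3), and $0<F'(0)<1$.*

*Proof.* We have $\psi(0)=0$ and
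$$\psi'(r)=\frac{b^pZ}{a^p+b^pZ}-\frac Z{1+Z}\in(0,1).\tag{2.7}$$
So (F1) follows from Lemma 2.1(1),(2), and (F2) from Lemma 2.1(3).

Let $-1/2\le u\le0$ and $t=e^u\in[0.6,1]$. Differentiation gives
$$h'(u)=\frac{t(2t-1)}{q(t)},\qquad h''(u)=\frac{t(4t-1-t^2)}{q(t)^2},\qquad H'(u)=\frac{(b-a)\,t\,(2t-1-abt^2)}{q(at)\,q(bt)} .$$
All three are positive, since $ab\le1/4$. Moreover $q(at)\ge1-a=b$ and $q(bt)-bq(t)=a(1-bt^2)\ge0$. Thus
$$q(at)q(bt)\ge b^2q(t)\ge(b-a)q(t),$$
and $0<H'\le h'$ on $[-1/2,0]$.

For $r,r'$ as in (F3), the interval $[\psi(r),\psi(r')]$ lies in $[-1/2,0]$ and has length at most $\Delta=r'-r$. Since $h'$ is positive and increasing on $[-1/2,0]$,
$$0\le F(r')-F(r)\le\int_{-\Delta}^0h'(u)\,du=\Delta-c(\Delta).$$
Finally, $0<H'(0)\le h'(0)=1$ and (2.7) give $0<F'(0)<1$. □

## 3. Main results

We work under the following conditions.

- **(C1)** $C=\mathbb R^m$ and $Ax=M(x-x^*)$, where $M$ is either symmetric positive semidefinite (put $\nu=1$) or skew-symmetric (put $\nu=2$).
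- **(C2)** $\sigma\in(0,1)$, $\lambda_1>0$ and $Ax_1\ne0$.

Decompose $g_n=Ax_n$ along the eigenspaces of $M^{\mathsf T}M$. Let $\mu=\mu_1<\dots<\mu_d=L$ be the singular values for which $g_1$ has a nonzero component. They are positive, because $g_1\in\operatorname{ran}M=(\ker M)^\perp$. Let $w_n(k)$ be the squared norm of the $k$-th component of $g_n$, and set
$$\pi_n(k)=\frac{w_n(k)}{\|g_n\|^2},\qquad s_k=\mu_k^\nu,\qquad\alpha_n=\lambda_n^\nu,\qquad\varsigma=\sigma^\nu,\qquad p=\frac2\nu .$$

Iteration (EG) gives $g_{n+1}=q(\lambda_nM)g_n$, and the first entry in (1.1) is $\sigma\|g_n\|/\|Mg_n\|$. Since $|q(\mathrm it)|^2=q(t^2)$ for real $t$, in both cases
$$w_{n+1}(k)=q(\alpha_ns_k)^p\,w_n(k).\tag{3.1}$$
The free rule takes the form
$$\sum_{k=1}^dw_n(k)\big((\alpha_{n+1}s_k)^p-\varsigma^p\big)=0 .\tag{3.2}$$
Under this rule, $\alpha_n$ lies in the compact interval $[\varsigma/s_d,\varsigma/s_1]$ for $n\ge2$.

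By (3.1) and the convexity of $q$, a constant step size $\lambda$ gives
$$\frac{\|g_{n+1}\|}{\|g_n\|}\to\rho(\lambda):=\max\{q(\lambda^\nu\mu^\nu),q(\lambda^\nu L^\nu)\}^{1/\nu}.$$
By Lemma 2.1(1), $\rho$ decreases up to $\lambda_{\rm opt}$ and increases after it, where
$$\lambda_{\rm opt}=(\mu^\nu+L^\nu)^{-1/\nu},\qquad\rho(\lambda_{\rm opt})=\Big(1-\frac{\mu^\nu L^\nu}{(\mu^\nu+L^\nu)^2}\Big)^{1/\nu}.$$
Some statements also use the following condition.

- **(C3)** $\sigma/L<\lambda_{\rm opt}<\sigma/\mu$.

### 3.1. The free rule

**Lemma 3.1.** *Under (C1), (C2) and the free rule, $\pi_n(k)\to0$ for $1<k<d$.*

*Proof.* Let $S=\{k:\limsup_n\pi_n(k)>0\}$.

Suppose first that $S=\{i\}$. Then $\alpha_n\to\alpha=\varsigma/s_i$. If $1<i<d$, strict convexity gives $q(\alpha s_k)>q(\alpha s_i)$ for $k=1$ or $k=d$. Then $w_n(k)/w_n(i)\to\infty$, which is impossible.

Now let $i<j$ be the two smallest elements of $S$. We must show that $i=1$ and $j=d$. Put
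$$\Lambda=\limsup_n\alpha_n,\qquad E=\frac1{s_i+s_j},\qquad T=\max\Big\{\frac{4E}3,\frac\varsigma{s_j}\Big\}.$$
We use Lemma 2.2 in the following form.

($\ast$) *Let $k_1<k_2<k_3$. If, for some $\bar\alpha>\Lambda$, the triple $(\bar\alpha s_{k_1},\bar\alpha s_{k_2},\bar\alpha s_{k_3})$ satisfies (a), (b) or (c), then $w_n(k_2)=o(w_n(k_1)+w_n(k_3))$.*

Indeed, Lemma 2.2 then applies to every $\alpha\in[\varsigma/s_d,\bar\alpha]$ with the same $\theta$. By compactness and (3.1), the quotient $w_n(k_2)/(w_n(k_1)^\theta w_n(k_3)^{1-\theta})$ tends to zero.

**Claim 1.** $\Lambda\le T$.

Since $\pi_n(k)\to0$ for $k<i$, we have $\Lambda\le\varsigma/s_i$. So we may assume that $T<\varsigma/s_i$. Fix $\tau\in(T,\varsigma/s_i)$ and $E'\in(E,3\tau/4)$, and define
$$P_n=\sum_{k\ge j}\pi_n(k)\big((\tau s_k)^p-\varsigma^p\big),\qquad N_n=\pi_n(i)\big(\varsigma^p-(\tau s_i)^p\big),\qquad X_n=\frac{P_n}{N_n}.$$
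All coefficients here are positive, and the omitted weights tend to zero. Hence $P_n+N_n$ is bounded away from zero. With $\alpha=\alpha_{n+1}$, equation (3.2) reads
$$\sum_{k\ge j}\pi_n(k)\big((\alpha s_k)^p-\varsigma^p\big)=\pi_n(i)\big(\varsigma^p-(\alpha s_i)^p\big)+o(1).$$
Observe that
$$(\tau s)^p-\varsigma^p\ge(\tau/\alpha)^p\big((\alpha s)^p-\varsigma^p\big)\qquad\text{if }\alpha\le\tau.\tag{3.3}$$
Thus $P_n\ge(\tau/\alpha)^pN_n-o(1)$ if $\alpha\le\tau$, while $P_n\le N_n+o(1)$ if $\alpha\ge\tau$. The errors are $o(P_n+N_n)$, so
$$X_n\ge(1-o(1))\Big(\frac\tau{\alpha_{n+1}}\Big)^p\ \text{ if }\alpha_{n+1}\le\tau,\qquad X_n\le1+o(1)\ \text{ if }\alpha_{n+1}\ge\tau.\tag{3.4}$$

By (3.1) and Lemma 2.1,
$$X_{n+1}/X_n\ge\max\{3/4,\min\{1,\alpha_n/E\}\}^p,$$
and this quotient exceeds a fixed number greater than $1$ whenever $\alpha_n\ge E'$. If $\alpha_{n+1}<E'$, two applications of this bound give
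$$X_{n+2}\ge(1-o(1))\Big(\frac\tau{\alpha_{n+1}}\cdot\frac34\cdot\frac{\alpha_{n+1}}{E'}\Big)^p=(1-o(1))\Big(\frac{3\tau}{4E'}\Big)^p.$$
So there is $\kappa>1$ with $X_{n+2}\ge\min\{\kappa X_{n+1},\kappa\}$ for all large $n$. Hence $X_n\ge\kappa$ eventually, and (3.4) gives $\Lambda\le\tau$. Let $\tau\downarrow T$.

**Claim 2.** *We have $i=1$, and $w_n(k)=o(w_n(1)+w_n(j))$ for $1<k<j$.*

Claim 1 gives $\Lambda s_j\le4/3$. Apply ($\ast$), case (a), to $(1,k,j)$. In particular, no index strictly between $1$ and $j$ belongs to $S$.

For the rest of the proof, suppose that $j<d$. Let $\beta_n$ be the value of $\alpha_{n+1}$ obtained from (3.2) by keeping only the indices $k\le j$. Then $\beta_n\ge\alpha_{n+1}$ and $\beta_n\ge\varsigma/s_j$. Define
$$\beta=T\ \text{ if }\ T=\varsigma/s_j,\qquad\beta=0.4E\ \text{ otherwise}.$$

**Claim 3.** *$\beta_n\ge\beta$ for all large $n$.*

Only the case $T=4E/3$ needs proof. Let $\tilde\beta_n$ be obtained by keeping only the indices $1$ and $j$. By Claim 2, $\tilde\beta_n/\beta_n\to1$.

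The computation (2.7) shows that $\tilde\beta_n$ is a decreasing function of $w_n(j)/w_n(1)$, and that multiplying this ratio by $K^p\ge1$ divides $\tilde\beta_n$ by at most $K$. For large $n$ we have $\alpha_n\le1.35E$, and $q(1.35)<3/2$. So Lemma 2.1 gives
$$\tilde\beta_{n+1}\ge\tfrac23\tilde\beta_n,\qquad\text{and}\qquad\tilde\beta_{n+1}\ge\tilde\beta_n\ \text{ if }\alpha_n\le E.$$

There are infinitely many $n$ with $\alpha_n\ge0.95E$, since otherwise $w_n(j)/w_n(1)\to0$. For each large such $n$, the inequality $\beta_{n-1}\ge\alpha_n$ gives $\tilde\beta_{n-1}\ge0.94E$. Hence $\tilde\beta_{n+1}\ge\frac49\cdot0.94E>0.41E$. At all other large $n$ we have $\tilde\beta_{n+1}\ge\tilde\beta_n$. Thus $\tilde\beta_n>0.41E$ eventually, which proves the claim.

**Claim 4.** *With $l=j+1$, we have $\Lambda s_l\le4/3+\Lambda/\beta$.*

This is clear if $s_l\beta\le1$. Otherwise put $\tau=\frac43(s_l-1/\beta)^{-1}$, so that $\tau s_l>4/3$, and define
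$$Y_n=\frac{\sum_{k\ge l}w_n(k)\big((\tau s_k)^p-\varsigma^p\big)}{\varsigma^p\sum_{k\le j}w_n(k)}>0 .$$
By (3.2), $Y_n\ge1$ implies $\alpha_{n+1}\le\tau$. By Lemma 2.1,
$$Y_{n+1}/Y_n\ge\max\{3/4,\min\{1,\alpha_ns_l\}\}^p,$$
and this quotient is at least a fixed $\kappa>1$ whenever $\alpha_ns_l\ge1$.

Let $n$ be large and $\alpha=\alpha_{n+1}<1/s_l$. By (3.2), (3.3) and Claim 3,
$$Y_n\ge\Big(\frac\tau\alpha\Big)^p\Big(1-\Big(\frac\alpha{\beta_n}\Big)^p\Big)\ge\Big(\frac\tau\alpha\Big)^p\Big(1-\frac1{s_l\beta}\Big)^p=\Big(\frac4{3\alpha s_l}\Big)^p .$$
Hence $Y_{n+2}\ge(3/4)^p(\alpha s_l)^pY_n\ge1$. Therefore $Y_{n+2}\ge\min\{\kappa Y_{n+1},1\}$ for all large $n$. So $Y_n\ge1$ eventually and $\Lambda\le\tau$, as claimed.

We can now finish. If $T=\varsigma/s_j$, then $\Lambda s_j<1$ and $\Lambda s_l\le7/3$. Otherwise $\Lambda(s_1+s_j)\le4/3$ and $\Lambda s_l\le14/3$. Thus ($\ast$) applies to $(1,j,l)$, in case (c) or (b), respectively. It gives $\pi_n(j)\to0$, contrary to $j\in S$. Hence $j=d$. □

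**Theorem 3.2.** *Under (C1) and (C2), iteration (EG) with the free rule satisfies*
$$\lambda_n\to\lambda_*:=\min\Big\{\frac\sigma\mu,\ \max\Big\{\frac\sigma L,\ \lambda_{\rm opt}\Big\}\Big\},\qquad\frac{\|Ax_{n+1}\|}{\|Ax_n\|}\to\rho(\lambda_*)<1,$$
*and $\{x_n\}$ converges to a solution of (VI). If (C3) also holds, then $\lambda_*=\lambda_{\rm opt}$, and the limiting factor is the best attainable by a constant step size.*

*Proof.* The case $d=1$ is immediate, so let $d\ge2$. Put
$$a=\frac{s_1}{s_1+s_d},\qquad b=1-a,\qquad Z_n=\frac{w_n(d)}{w_n(1)} .$$
Condition (C3) is equivalent to $a<\varsigma<b$.

**Case 1: $a<\varsigma<b$.** With the notation of Lemma 2.4, write $Z_n=Z_*e^{-pr_n}$ and $u_n=\log(\alpha_n(s_1+s_d))$. By (3.1), (3.2) and Lemma 3.1,
$$r_{n+1}=r_n-H(u_n),\qquad u_{n+1}=\psi(r_n)+o(1).\tag{3.5}$$
Since $\{u_n\}$ is bounded, it follows that $r_{n+2}=r_{n+1}-F(r_n)+o(1)$.

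Here $F$ is bounded, with a positive limit at $+\infty$ and a negative limit at $-\infty$. So the increments of $r_n$ are bounded, and they point toward zero when $n$ and $|r_n|$ are large. Hence $\{r_n\}$ is bounded.

By a diagonal argument, each cluster point of $\{r_n\}$ is a term of a bounded two-sided solution of (2.1). Lemmas 2.3 and 2.4 give $r_n\to0$. Then $u_n\to0$, that is, $\lambda_n\to\lambda_{\rm opt}$.

**Case 2: $\varsigma\le a$ or $\varsigma\ge b$.** Let $\varsigma\le a$. For $n\ge2$ we have $\alpha_n\le\varsigma/s_1\le1/(s_1+s_d)$, so $Z_n$ is nonincreasing. If its limit were positive, then by Lemma 3.1 $\alpha_n$ would tend to a number smaller than $1/(s_1+s_d)$. This would force $Z_n\to0$. Hence $Z_n\to0$ and $\lambda_n\to\sigma/\mu$. If $\varsigma\ge b$, the same argument applied to $1/Z_n$ gives $Z_n\to\infty$ and $\lambda_n\to\sigma/L$.

In both cases, $\pi_n$ concentrates on indices that maximize $q(\lambda_*^\nu s_k)$. Therefore
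$$\frac{\|g_{n+1}\|^2}{\|g_n\|^2}=\sum_k\pi_n(k)q(\alpha_ns_k)^p\to\rho(\lambda_*)^2 .\tag{3.6}$$
The number $\rho(\lambda_*)^\nu$ equals $q(a)$ or $q(\varsigma)$, so it is less than $1$. Since $\|x_{n+1}-x_n\|=O(\|g_n\|)$, the iterates converge to a zero of $A$. □

**Remark 3.3.** The value $\sigma=1/2$, used in [15, Section 4.1], gives $\lambda_*=\lambda_{\rm opt}$ for every symmetric problem in (C1). The value $\sigma=1/\sqrt2$ does so for every skew-symmetric one. For fixed $\sigma$ and $L/\mu\to\infty$,
$$\frac{\log\rho(\lambda_{\rm opt})}{\log\rho(\sigma/L)}\to\sigma^{-\nu}.$$
An estimate based on the guaranteed step size $\sigma/L$ thus understates the asymptotic speed by this factor.

**Remark 3.4.** Suppose that $x^*=0$ and that the mappings $U$ and $G$ of [15] are multiples of the identity, as in Example 4.1 there. The hybrid steepest descent and Mann steps then multiply the iterate by a scalar. A nonzero scalar does not change $\|g_n\|/\|Mg_n\|$. So our statements about step sizes for affine $A$ also hold for Algorithms 1 and 2 of [15] with these data and $C=\mathbb R^m$.

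### 3.2. The rule with a cap

Equations (3.1) and (3.2) define a smooth map $\Phi$ that sends $\omega_n=(\pi_n,\alpha_n)$ to $\omega_{n+1}$. We allow zero weights in its domain. Under (C3), let $\omega_*$ be the limit state found in Case 1 above.

**Lemma 3.5.** *Under (C1)–(C3), there are local coordinates at $\omega_*$, a norm $|\cdot|$ and $\vartheta<1$ such that $|\Phi(\omega)-\omega_*|\le\vartheta|\omega-\omega_*|$ on a ball $V$ about $\omega_*$.*

*Proof.* Use the coordinates $r,u$ of (3.5), together with $\pi(k)/\pi(1)$ for $1<k<d$. The derivative of $\Phi$ at $\omega_*$ is block triangular. Its eigenvalues are the numbers $(q(\lambda_{\rm opt}^\nu s_k)/q(\lambda_{\rm opt}^\nu s_1))^p<1$ for $1<k<d$, and the roots of $z^2-z+F'(0)$. These roots lie in the open unit disc because $0<F'(0)<1$. Choose a norm in which the derivative has norm less than $1$. □

**Theorem 3.6.** *Let (C1) and (C2) hold, and run (EG) with the rule (1.1).*

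1. *If $\sum\xi_n<\infty$, then $\lim\lambda_n\le\lambda_*$. Equality holds unless $\lambda_{n+1}=\lambda_n+\xi_n$ for all large $n$.*
2. *Let (C3) hold, and let $\xi_n>0$ with $\xi_n^{1/n}\to1$. Replace $A$ by $tA$, keeping $x_1$, $\lambda_1$ and $\{\xi_n\}$ fixed. For all sufficiently large $t$, the cap is never active and $\lambda_n\to\lambda_{\rm opt}/t$, the optimal constant step size for $tA$.*

Part (2) covers the summable choice $\xi_n=(n+1)^{-1.1}$ of [15].

*Proof.* (1) The limit $\lambda>0$ exists by (1.2). Let $\eta_n\in[\sigma/L,\sigma/\mu]$ be the first entry in (1.1). Clearly $\lambda\le\sigma/\mu$. If $\lambda>\lambda_{\rm opt}$, then (3.1) and Lemma 2.1(1) give $\pi_n(d)\to1$. So $\eta_n\to\sigma/L$ and $\lambda\le\sigma/L$. This proves $\lambda\le\lambda_*$.

If $\lambda<\lambda_*$, then either $\lambda<\sigma/L$ or $\lambda<\min\{\lambda_{\rm opt},\sigma/\mu\}$. In the second case, $\pi_n(1)\to1$ and $\eta_n\to\sigma/\mu$. In both cases $\liminf\eta_n>\lambda$, so the cap is eventually always active.

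(2) Run the free rule for $tA$. The numbers $t\lambda_n$ are the free step sizes for $A$ with first step $t\lambda_1$. As $t\to\infty$, the second state of this rescaled iteration converges. Indeed, its step size does not depend on $t$, and its weights tend to positive weights proportional to $s_k^{2p}w_1(k)$.

By the proof of Theorem 3.2, the orbit of the limiting state enters the interior of $V$. By continuity and Lemma 3.5, there is a constant $K$ such that
$$t|\lambda_{n+1}-\lambda_n|\le K\vartheta^n$$
for all $n\ge2$ and all large $t$. Since $\inf_n\xi_n\vartheta^{-n}>0$ and $\lambda_2=O(1/t)$, we get $\lambda_{n+1}<\lambda_n+\xi_n$ for every $n$ when $t$ is large. The capped and free iterations then coincide. □

### 3.3. Nonlinear operators

**Theorem 3.7.** *Let $x^*\in\operatorname{int}C$ and $Ax^*=0$, and let $A$ be continuously differentiable near $x^*$. Suppose that $M=A'(x^*)$ is symmetric positive definite, or invertible and skew-symmetric. Let $\sigma\in(0,1)$ and the extreme singular values $\mu,L$ of $M$ satisfy (C3). Fix $\lambda_1>0$ and a vector $v$ with nonzero components in both extreme eigenspaces of $M^{\mathsf T}M$.*

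*For all sufficiently small $t>0$, iteration (EG) with the free rule and $x_1=x^*+tv$ stays in $\operatorname{int}C$ and satisfies*
$$x_n\to x^*,\qquad\lambda_n\to\lambda_{\rm opt},\qquad\|Ax_{n+1}\|/\|Ax_n\|\to\rho(\lambda_{\rm opt}).$$

*Proof.* Define $\omega_n$ from $g_n=Ax_n$, now using all eigenspaces of $M^{\mathsf T}M$. Near $x^*$, the quantities $\|Ax\|$ and $\|x-x^*\|$ are comparable, and $Ax-Ay=M(x-y)+o(\|x-y\|)$. So, uniformly for $\lambda_n$ in compact subsets of $(0,\infty)$,
$$Ax_n-Ay_n=\lambda_nMg_n+o(\|g_n\|),\qquad g_{n+1}=q(\lambda_nM)g_n+o(\|g_n\|)$$
as $x_n\to x^*$. Both $M$ and $q(\lambda_nM)$ are invertible. Hence $\omega_{n+1}=\Phi(\omega_n)+o(1)$, and the equality in (3.6) holds up to $o(1)$.

Shrink $V$ so that the sum in (3.6) is bounded on $V$ by a constant less than $1$. For small $\delta>0$, the conditions that $x_n$ is near $x^*$, $\omega_n\in V$ and $0<\|g_n\|\le\delta$ are then preserved by the iteration. Once they hold, $g_n\to0$ geometrically and
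$$|\omega_{n+1}-\omega_*|\le\vartheta|\omega_n-\omega_*|+o(1).$$
Thus $\omega_n\to\omega_*$, which gives the three limits.

The linear iteration with initial residual $Mv$ enters the interior of $V$ at some time $N$, by the proof of Theorem 3.2. As $t\to0$, the first $N$ nonlinear states converge to the linear ones, and the corresponding iterates tend to $x^*$. So the conditions above hold at time $N$ when $t$ is small. □

## 4. Examples

### 4.1. Matrices with a dominant direction

The next result requires no symmetry, and its constants do not depend on the dimension. Let $v$ be a unit vector, let $L>0$, and suppose that $\|M/L-vv^{\mathsf T}\|\le\varepsilon$ with $\varepsilon$ small. The Riesz projection $\Pi$ of $M/L$ for the circle $|z-1|=1/2$ is then real and of rank one. With absolute constants, its eigenvalue is $1+O(\varepsilon)$ and
$$\|\Pi-vv^{\mathsf T}\|=O(\varepsilon),\qquad\|M(I-\Pi)\|=O(\varepsilon L).\tag{4.1}$$

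**Theorem 4.1.** *For every $\sigma\in(0,1)$ and $\delta>0$ there is $\varepsilon>0$, independent of $m$, with the following property. Let $M$ be invertible with $\|M/L-vv^{\mathsf T}\|\le\varepsilon$. Run (EG) with the free rule for $Ax=M(x-x^*)$ on $\mathbb R^m$. If $\Pi Ax_1\ne0$ and no $Ax_n$ lies on the line $\operatorname{ran}\Pi$, then*
$$\limsup_{n\to\infty}|L\lambda_n-1|\le\delta .$$

*Proof.* Scale so that $L=1$, and put $R_n=\|\Pi g_n\|/\|(I-\Pi)g_n\|\in(0,\infty)$. One iteration multiplies the numerator by $q(\lambda_n(1+O(\varepsilon)))$ and the denominator by $1+O(\varepsilon(1+\lambda_n^2))$. Using $q(t)\ge(1+t^2)/2$ and (4.1), we obtain
$$\frac{R_n}{R_{n+1}}=\frac1{q(\lambda_n)}+O(\varepsilon),\qquad\frac\sigma{\lambda_{n+1}}=\frac{R_n}{\sqrt{1+R_n^2}}+O(\varepsilon),\tag{4.2}$$
uniformly in $\lambda_n>0$.

Let $\varepsilon$ be small in terms of $\sigma$. Then always $R_{n+1}\ge R_n/2$. If $n\ge2$ and $R_n\le\sigma/6$, then $R_{n-1}\le\sigma/3$, so $\lambda_n\ge2$ and $R_{n+1}\ge2R_n$. Hence $R_n\ge\sigma/12$ eventually. From then on, $\lambda_n$ and $R_{n+1}/R_n$ are bounded in terms of $\sigma$.

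If $R_{n-1}$ is large, then $\lambda_n$ is close to $\sigma$, and $R_{n+1}/R_n$ is bounded by a constant less than $1$. So $R_n$ eventually stays in a compact subinterval of $(0,\infty)$ that depends only on $\sigma$.

Take $F$ from Lemma 2.4 with $a=0$, $p=2$ and $\varsigma=\sigma$, and write $R_n^2=Z_*e^{-2r_n}$. For large $n$, (4.2) gives
$$r_{n+2}=r_{n+1}-F(r_n)+O(\varepsilon),\qquad\log\lambda_{n+1}=\psi(r_n)+O(\varepsilon).$$
If the theorem failed, there would be examples with $\varepsilon\to0$, each having arbitrarily late indices with $|\lambda_{n+1}-1|>\delta$. Centering at such indices and passing to a diagonal limit would give a nonzero bounded two-sided solution of (2.1). This contradicts Lemma 2.3. □

**Example 4.2.** In [15, Example 4.1], $M=NN^{\mathsf T}+Q+D$. Here $Q$ is skew-symmetric and $D$ is nonnegative diagonal, both with entries of modulus at most $2$. Take the entries of $N$ independent and uniform on $[0,2]$. Then $M$ is almost surely invertible.

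With $v=m^{-1/2}(1,\dots,1)^{\mathsf T}$, write $N=m\,vv^{\mathsf T}+W$. The entries of $W$ are independent, centered and bounded by $1$, so
$$\mathbb E\|W\|^4\le\mathbb E\operatorname{tr}\big((WW^{\mathsf T})^2\big)\le2m^3 .$$
Since $\|Q+D\|=O(m)$, we get $\|M/m^2-vv^{\mathsf T}\|\to0$ in probability.

Fix $\sigma$ and $\delta$. With probability tending to $1$ as $m\to\infty$, the free rule for the unconstrained problem satisfies $\limsup_n|m^2\lambda_n-1|\le\delta$ on every orbit allowed by Theorem 4.1. So the rule recovers from the safety factor $\sigma$, but the single large eigenvalue still dictates the step size.

### 4.2. Step sizes that do not converge

**Example 4.3.** Fix $\sigma\in(0,1)$ and a positive $\lambda_1\ne1$. Let $M$ be the direct sum of the $1\times1$ matrix $(\varepsilon)$, with $\varepsilon>0$, and the plane rotation through $\pi/3$. This matrix is normal and strongly monotone. Let $Z_n$ be the squared norm of the planar component of $g_n$, divided by that of the other component.

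*For small $\varepsilon$, the free step sizes converge for at most countably many values of $Z_1\in(0,\infty)$.*

To prove this, note that
$$Z_{n+1}=f(\lambda_n)Z_n,\qquad\lambda_{n+1}=\sigma\sqrt{\frac{1+Z_n}{\varepsilon^2+Z_n}},\qquad f(\lambda)=\frac{1+\lambda(\lambda^3-\lambda^2-1)}{q(\varepsilon\lambda)^2}.$$
The function $f$ vanishes only at $\lambda=1$. For small $\varepsilon$, we have $f(\sigma)<1$ and $f>1$ on $[2,\sigma/\varepsilon]$. Moreover, $f=1$ has exactly one root $\bar\lambda$ in $[\sigma,\sigma/\varepsilon]$. As $\varepsilon\to0$, this root tends to the zero $t_0\in(1.4,1.5)$ of $t^3-t^2-1$.

At the corresponding equilibrium, the characteristic polynomial is $z^2-z+k$, where
$$k\to\tfrac12t_0(3t_0-2)(t_0^2-\sigma^2)>1.4 .$$
For small $\varepsilon$, both roots have modulus $\sqrt k>1$. An orbit can therefore converge to this equilibrium only by landing on it.

If $\lambda_n$ converges, then $Z_n$ converges in $[0,\infty]$. The limit $\infty$ is impossible because $f(\sigma)<1$. The limit $0$ requires some $Z_n=0$, because $f(\sigma/\varepsilon)>1$. Thus convergence requires $\lambda_n\in\{\bar\lambda,\sigma/\varepsilon\}$ for some $n\ge2$.

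For each such $n$, $\lambda_n$ is a real analytic function of $Z_1$ that tends to $\sigma$ as $Z_1\to\infty$. It takes these two values only on a discrete set, which proves the assertion.

## 5. Conclusions

We have identified the step size selected by the rule (1.1) in the following situations.

1. For solvable unconstrained affine problems in $\mathbb R^m$ with a symmetric positive semidefinite or skew-symmetric matrix, the free rule converges to the best constant step size in $[\sigma/L,\sigma/\mu]$. Under (C3), this is the best of all constant step sizes.
2. For these problems, a summable cap cannot raise the limit, and it lowers the limit only if it is eventually always active.
3. Under (C3), the same limit appears locally for continuously differentiable operators with an invertible derivative of either type at an interior solution, along almost every initial direction.
4. For matrices close to $Lvv^{\mathsf T}$, the free step sizes eventually stay close to $1/L$, apart from the degenerate orbits excluded in Theorem 4.1. For general monotone matrices they need not converge.

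We have not treated active constraints, general mappings $U$ and $G$, the projection and contraction algorithm of [15], or operators with infinite spectrum.
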